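# Optimal Order of the Error Exponent for $m$-Stage Concatenated Decoding with a Capacity-Rate Interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider receivers that cut the channel output into a growing number of inner blocks and decode in $m$ stages. In each stage, inner decoders process the blocks separately, and an outer decoder decides a part of the message and feeds this decision back. The code and the decoders are arbitrary, but each inner decoder forwards at most $C$ nats per channel use in total, where $C>0$ is the capacity. For every discrete memoryless channel with positive transition probabilities, we prove that the best error exponent at rates $C/2<R<C$ equals $(C-R)^{2+1/(2^m-1)}$ up to factors that depend only on the channel. Generalized concatenated codes attain this order. Consequently, such receivers need $\log_2\ln\frac1{C-R}+O(1)$ stages to retain a small fixed fraction of the channel's reliability function. For the binary symmetric channel, the single-stage exponent remains cubic for every interface rate from $C$ up to, but excluding, one bit. Two stages can reach quadratic order with less than one bit.

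## I. Introduction

Concatenation [1] divides the receiver's work between inner decoders, each of which sees a short piece of the channel output, and an outer decoder, which sees only their reports. With *Generalized Minimum Distance (GMD)* decoding [2], a report consists of a decision and a reliability value. This arrangement achieves capacity with exponentially small error probability. Near capacity, however, Forney's exponent vanishes like $\Delta^3$, where $\Delta:=C-R$, while the best exponent of an unrestricted receiver vanishes like $\Delta^2$.

One way to attack this gap is to improve the reports and the outer decoder. Senger, Sidorenko, Bossert and Zyablov optimized the erasure thresholds for outer $\frac{\ell+1}{\ell}$-extended Bounded Distance decoders [3], and later for the Guruswami–Sudan decoder [4]. Another way is to decode in several stages, as in the *generalized concatenated codes* of Blokh and Zyablov [5] and the multilevel codes of Imai and Hirakawa [6]. The resulting exponents are also achievable with expander-based constructions [7], [8]. The usual formula for $m$ levels of equal size [8, Thm. 4] is cubic for each fixed $m$, and its limit as $m\to\infty$ is quadratic.

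All of these are achievability results. They leave open whether other codes, other reliability measures or a stronger outer decoder could do the work of an additional stage. We show that they cannot, under three assumptions:

- the channel has positive transition probabilities;
- only decisions about the message are fed back;
- each inner decoder forwards at most $C$ nats per channel use in total.

For $C/2<R<C$, the optimal exponent with $m$ stages then has order
$$\Delta^{2+\gamma_m},\qquad \gamma_m:=\frac1{2^m-1},$$
uniformly in $m$. The first three orders are $\Delta^3$, $\Delta^{7/3}$ and $\Delta^{15/7}$. The direct part is the Blokh–Zyablov construction with unequal level sizes. Our contribution is the converse, which assumes no structure of the code and no bound on computation.

The closest converses that we know concern relays. Tan [9] bounds the relay exponent through the cut-set bound, and Ling and Scarlett [10] study two hops at rate zero. The loss of *rate* caused by compressing a channel output is studied in [11]–[13]. None of these works treats the number of decoding stages.

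Our proof uses three known ideas. The output of a good code is close to the capacity-achieving output distribution [14]. Public discussion cannot increase the conditional mutual information between two parties [15]. Entropy can be related to the predictability of single symbols, as in area theorems [16]. The doubly exponential choice of parameters resembles the grids used for batched bandits [17].

Section II defines the receivers. Section III derives conditions that every reliable receiver satisfies, and Section IV uses them to limit what one stage contributes to the next. Section V gives the direct part and Section VI the main theorem. Section VII treats wider interfaces for the *Binary Symmetric Channel (BSC)*, and Section VIII concludes.

## II. Multistage Decoding of Concatenated Codes

Let $W$ be a memoryless channel with finite alphabets, capacity $C>0$ and
$$\omega:=\min_{x,y}W(y|x)>0 .$$
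We write $W_x:=W(\cdot|x)$ and use natural logarithms. The capacity-achieving output distribution $Q$ satisfies $Q(y)\ge\omega$ for all $y$, and $D(W_x\|Q)\le C$ for all $x$ [18, Thm. 4.5.1].

The message $A=(A_1,\dots,A_m)$ is uniform on an arbitrary set of $M$ tuples. We put $A^r:=(A_1,\dots,A_r)$, with $A^0$ empty. An arbitrary encoder maps $A$ to a word $X$ of length $N=n^{\mathrm i}n^{\mathrm o}$. The received word $Y$ is cut into $n^{\mathrm o}$ *inner blocks* $Y_{[j]}$ of length $n^{\mathrm i}$.

In stage $r=1,\dots,m$, inner decoder $j$ computes a *report* from its block and the earlier decisions. When these decisions are correct, the report is
$$U_{r,j}:=f_{r,j}\big(Y_{[j]},A^{r-1}\big). \tag{1}$$
We always define $U_{r,j}$ by (1), and write $U^r$ for all reports of stages $1,\dots,r$. The outer decoder applies a map $g_r$ to the reports and decisions so far, and feeds its decision on $A_r$ back. Thus decoding succeeds exactly when
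$$g_r(U^r,A^{r-1})=A_r\qquad\text{for } r=1,\dots,m. \tag{2}$$
Let $P_e$ be the probability that (2) fails. The maps $f_{r,j}$ and $g_r$ are arbitrary.

The system has *interface rate* $B$ if, for each $j$, the tuple $(U_{1,j},\dots,U_{m,j})$ takes at most $e^{n^{\mathrm i}B}$ values as $Y_{[j]}$ and $A$ vary. This constraint applies to each block separately. Its division among the stages may depend on the data.

Let $E_m(R,B)$ be the supremum of $\liminf -\frac1N\ln P_e$ over all sequences of such systems with $n^{\mathrm o}\to\infty$ and $\liminf\frac1N\ln M\ge R$. The inner length may be fixed or growing.

For example, the receiver of [3] has $m=1$. It forwards an inner decision and the position of its reliability among $z$ thresholds. Its interface rate is $R^{\mathrm i}+\ln(z+1)/n^{\mathrm i}$, where $R^{\mathrm i}$ is the inner code rate. All $z$ outer decoding trials are part of $g_1$.

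## III. Necessary Conditions

Fix $C/2<R<C$ and a sequence of $m$-stage systems with rate $R$, interface rate $B$ and exponent $E>0$. We first observe that these systems also work on slightly worse channels. Put
$$W_x^{\vartheta}:=(1-\vartheta)W_x+\vartheta Q .$$
This channel replaces the output of $W$, with probability $\vartheta$, by an independent sample from $Q$. Its entries are at least $\omega$, and convexity gives $D(W^\vartheta_x\|Q)\le(1-\vartheta)C$.

A *profile* $(\vartheta_1,\dots,\vartheta_N)\in[0,1]^N$ assigns the channel $W^{\vartheta_i}$ to position $i$. We call a sequence of profiles *admissible* if
$$\limsup\frac1N\sum_i\vartheta_i^2<\omega E .$$
We have $\sum_yW^\vartheta(y|x)^2/W(y|x)\le1+\vartheta^2/\omega$. By the Cauchy–Schwarz inequality, the error probability under a profile is therefore at most
$$\Big(P_e\exp\Big(\frac1\omega\sum_i\vartheta_i^2\Big)\Big)^{1/2}.$$
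For admissible profiles this tends to zero. Reliable decoding also forces $\ln M=O(N)$, so Fano's inequality gives
$$H(A_r\mid U^r,A^{r-1})=o(N),\qquad r=1,\dots,m. \tag{3}$$

Our converses use the outer decoders only through (3). Hence they remain valid if $g_r$ returns a list of $e^{o(N)}$ candidates and, as in [3], success means that the list contains the correct one.

**Lemma 1.** *Let $S$ be a union of inner blocks and $V:=Y_S$. Let $U_S^r$ denote the reports from $S$ in stages $1,\dots,r$, and put $T_r:=(U^r_S,A^{r-1})$. Under admissible profiles, for $r=1,\dots,m$,*
$$\sum_i\mathbb E\,D(W^{\vartheta_i}_{X_i}\|Q)\ge NR-o(N), \tag{4}$$
$$D(P_Y\|Q^N)\le N\Delta+o(N), \tag{5}$$
$$I(V;A_r\mid T_r)\le N\Delta+o(N), \tag{6}$$
$$I(V;T_r\mid A)\le N\Delta+|S|(B-C)+o(N). \tag{7}$$

*Proof.* Let $Z$ be the output outside $S$. Since $U^r$ is a function of $(T_r,Z)$, (3) implies
$$H(A_r\mid T_r,Z)=o(N). \tag{8}$$
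By the chain rule, both $H(A|Y)$ and $H(A|U_S^m,Z)$ are $o(N)$. Thus
$$NR-o(N)\le I(A;Y)=\sum_i\mathbb E\,D(W^{\vartheta_i}_{X_i}\|Q)-D(P_Y\|Q^N).$$
The sum is at most $NC$, which proves (4) and (5).

For (6), put $\Phi_r:=I(V;Z\mid U_S^r,A^r)$. Then $\Phi_0=I(V;Z)\le D(P_Y\|Q^N)$. The stage-$r$ reports from $S$ are functions of $(V,A^{r-1})$, so $I(V;Z|T_r)\le\Phi_{r-1}$. Using (8), we obtain
$$\begin{aligned}I(V;A_r|T_r)+\Phi_r&=I(V;A_r,Z|T_r)\\&\le I(V;Z|T_r)+H(A_r|T_r,Z)\le\Phi_{r-1}+o(N).\end{aligned}$$
Summing over the stages and applying (5) proves (6).

Finally, $U_S^m$ and $Z$ are independent given $A$. Hence
$$NR-o(N)\le I(A;U_S^m)+I(A;Z)\le I(A;U_S^m)+(N-|S|)C .$$
Together with $I(V;T_r|A)\le H(U_S^m|A)\le|S|B-I(A;U_S^m)$, this gives (7). ∎

## IV. Prediction of Hidden Symbols

We measure how uncertain the transmitted symbols in a set $G$ are to an observer who knows $O$ by
$$d(G\mid O):=\Big(\frac1{|G|}\sum_{i\in G}\mathbb E\,\big\|W_{X_i}-\mathbb E[W_{X_i}\mid O]\big\|^2\Big)^{1/2},$$
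where $\|\cdot\|$ is the Euclidean norm. In stage $r$, the inner decoders of $S$ jointly know $(Y_S,A^{r-1})$.

Suppose that the next decision $A_r$ removes their uncertainty, even after some outputs have been overwritten by noise. Then $A_r$ helps to predict the overwritten outputs, and (6) limits the number of outputs for which this can happen. The following lemma makes this precise.

**Lemma 2.** *Consider admissible profiles with a constant value $\vartheta\le\frac12$ on $S$, and a partition of $S$ into sets $G_1,\dots,G_t$ of equal size. Obtain $\tilde V$ from $V=Y_S$ by replacing each symbol, independently with probability $\theta\in(0,1]$, by an independent sample from $Q$.*

*(a) Let $1\le r\le m$ and $|S|(B-C)\le N\Delta$. For large $N$, some $G\in\{G_1,\dots,G_t\}$ satisfies*
$$d(S\mid V,A^{r-1})\le\frac{d(G\mid\tilde V_G,A^r)}{\sqrt\omega}+15\sqrt{\frac{N\Delta}{\theta|S|}}\,. \tag{9}$$

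*(b) Let $r=0$, $S=\{1,\dots,N\}$ and $\vartheta=0$. Then the same conclusion holds with the left side of (9) replaced by $\sqrt{\omega C/2}$.*

*Proof.* (a) Let $\Gamma\subseteq S$ be the set of replaced positions. Let $J$ consist of $\Gamma$ and the replacement symbols, so $J$ is independent of $(A,Y)$. Order the positions as
$$G_1\setminus\Gamma,\quad G_1\cap\Gamma,\quad G_2\setminus\Gamma,\quad G_2\cap\Gamma,\ \dots,$$
with increasing order inside each set. For $i\in\Gamma$, let $F_i$ consist of $J$, $T_r$ and the symbols of $V$ that precede $i$. If $i\in G\cap\Gamma$, then $F_i$ determines $\tilde V_G$ and $A^{r-1}$.

For $i\in G\cap\Gamma$, define the following distributions on the output alphabet:
$$\pi_i:=P_{V_i|F_i},\qquad\pi_i':=P_{V_i|F_i,A_r},\qquad\pi_i'':=P_{V_i|F_i,A},$$
$$w_i:=W^\vartheta_{X_i},\qquad\hat w_i:=\mathbb E[w_i\mid\tilde V_G,A^r].$$
For families of this kind we use the $L^2$ norm
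$$\|\phi\|_*^2:=\frac1{\theta|S|}\,\mathbb E\sum_{i\in\Gamma}\|\phi_i\|^2 .$$

For large $N$, the right sides of (6) and (7) are at most $3N\Delta$. Fix $J$, expand their left sides by the chain rule in the above order, and drop the terms with $i\notin\Gamma$. Given $A$ and the preceding symbols, $V_i$ has law $w_i$. Averaging over $J$ therefore gives
$$\mathbb E\sum_{i\in\Gamma}D(\pi_i'\|\pi_i)\le3N\Delta,\qquad\mathbb E\sum_{i\in\Gamma}D(\pi_i''\|w_i)\le3N\Delta .$$
By Pinsker's inequality, both $\|\pi-\pi'\|_*$ and $\|\pi''-w\|_*$ are at most
$$\sigma:=\sqrt{6N\Delta/(\theta|S|)} .$$

Next, $\pi_i'=\mathbb E[\pi_i''\mid F_i,A_r]$, and $\hat w_i$ is a function of $(F_i,A_r)$. Conditional expectation minimizes the mean square error, so
$$\|\pi'-\pi''\|_*\le\|\hat w-\pi''\|_*\le\|\hat w-w\|_*+\sigma .$$
The triangle inequality yields
$$\|\pi-w\|_*\le\|\hat w-w\|_*+3\sigma. \tag{10}$$

We now bound both sides of (10). For fixed $J$, the distribution $\pi_i$ is a function of $(V,A^{r-1})$, because $T_r$ is. Since $\Pr(i\in\Gamma)=\theta$,
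$$\|\pi-w\|_*\ge(1-\vartheta)\,d(S\mid V,A^{r-1}).$$
On the other side, $\hat w_i-w_i$ is a function of $(A,\tilde V_G)$, and
$$\Pr(i\in\Gamma\mid A,\tilde V_G)=\frac{\theta Q(\tilde V_i)}{(1-\theta)w_i(\tilde V_i)+\theta Q(\tilde V_i)}\le\frac\theta\omega .$$
Therefore
$$\|\hat w-w\|_*\le\frac{1-\vartheta}{\sqrt\omega}\max_G d(G\mid\tilde V_G,A^r).$$
Insert these two bounds into (10) and divide by $1-\vartheta\ge\frac12$. Since $6\sqrt6<15$, (9) follows.

(b) Repeat the construction with $T_0$ and $A_0$ empty, but put $\pi_i:=Q$. Then $\pi_i''=w_i=W_{X_i}$. The chain rule for divergence gives
$$\mathbb E\sum_{i\in\Gamma}D(\pi_i'\|Q)\le D(P_Y\|Q^N), \tag{11}$$
so (10) follows from (5). The bound on $\|\hat w-w\|_*$ is unchanged. Finally, $D(W_x\|Q)\le\|W_x-Q\|^2/\omega$ and (4) imply
$$\|\pi-w\|_*^2\ge\omega(R-o(1))\ge\omega C/2$$
for large $N$. ∎

## V. Achievable Exponents

Let $E_0(s)$ be Gallager's function for a capacity-achieving input distribution. It satisfies $E_0(0)=0$ and $E_0'(0)=C$, and its second derivative is bounded on $[0,1]$. Hence
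$$E_0(s)\ge sC-\kappa s^2,\qquad0\le s\le1, \tag{12}$$
for some $\kappa\ge C/2$.

A random code of length $n$ and rate at most $C-x$ has average maximum-likelihood error probability at most $\exp(-n[E_0(s)-s(C-x)])$, for each message [18, Thm. 5.6.2]. For $0<x\le C$, the choice $s=x/(2\kappa)$ bounds this by $e^{-\alpha nx^2}$, where $\alpha:=1/(4\kappa)$. We insert this bound into the construction of [5].

**Lemma 3.** *For $0<R<C$ and $m\ge1$,*
$$E_m(R,C)\ge\frac\alpha{64}\,\Delta^2\Big(\frac\Delta C\Big)^{\gamma_m}.$$

*Proof.* Put $q:=(C/\Delta)^{\gamma_m}$ and $E:=\alpha\Delta^2/(64q)$. Define
$$x_r:=\min\big\{C,\ 2^{r-2}\Delta\,q^{2^{r-1}-1}\big\},\qquad r=1,\dots,m+1 .$$
Then $x_1=\Delta/2$ and $x_{m+1}=C$. Levels with $x_r=C$ are left empty. For the other levels, put $\tau_r:=E/(\alpha x_r^2)\le\frac1{16}$, and note that $x_{r+1}/x_r^2\le2^{3-r}q/\Delta$.

Take $n^{\mathrm i}=n^{\mathrm o}\to\infty$. Encode $A_r$ with a Reed–Solomon code of length $n^{\mathrm o}$ and distance $2\lceil\tau_rn^{\mathrm o}\rceil+1$, whose symbols have $\lfloor n^{\mathrm i}(x_{r+1}-x_r)/\ln2\rfloor$ bits. The $j$-th symbols of all outer codewords select a word of a random inner code. The inner codes are drawn independently for different $j$. The overall rate tends to
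$$\sum_r(x_{r+1}-x_r)(1-2\tau_r)\ge C-\frac\Delta2-\frac{2E}\alpha\cdot\frac{8q}\Delta=C-\frac{3\Delta}4>R .$$

In stage $r$, the earlier decisions leave an inner subcode of rate at most $C-x_r$. Each inner decoder decodes this subcode by maximum likelihood and reports only the symbol of level $r$. The interface rate is at most $C-x_1<C$.

Over the ensemble and for a fixed message, the reports (1) of stage $r$ are wrong independently, each with probability at most $e^{-\alpha n^{\mathrm i}x_r^2}$. The outer decoder fails only if more than $\tau_rn^{\mathrm o}$ of them are wrong. This has probability at most $2^{n^{\mathrm o}}e^{-NE}$. Hence some choice of inner codes has $P_e\le m2^{n^{\mathrm o}}e^{-NE}$. ∎

## VI. Optimal Order and Number of Stages

To match Lemma 3, we add noise on a decreasing sequence of sets, one for each stage. The sets become smaller and the noise becomes stronger. Lemma 2 shows that they can be chosen so that the inner decoders of the $r$-th set are still uncertain in stage $r$.

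**Theorem 1.** *Let $W$ have positive transition probabilities and capacity $C>0$. There are constants $c_0,c_1,c_2>0$, depending only on $W$, such that*
$$c_1\Delta^{2+\gamma_m}\le E_m(R,B)\le c_2\Delta^{2+\gamma_m}$$
*for all $m\ge1$, all $C/2<R<C$ and all $C\le B\le C+c_0\Delta^{1-\gamma_m}$.*

*Proof.* The lower bound follows from Lemma 3. For the upper bound, fix an integer
$$K>\max\Big\{\frac4\omega,\ \frac{1800}{\omega C}\Big\},$$
and put $\Lambda:=4K^2$ and $c_0:=1/(2\Lambda)$. Consider a sequence of systems with exponent $E>0$.

The constant profile $\vartheta_i=2\Delta/C$ violates (4), so it is not admissible. Thus, for every interface rate,
$$E\le\frac{4\Delta^2}{\omega C^2}. \tag{13}$$
If $\Delta^{-\gamma_m}<\Lambda$, then (13) gives $E\le4\Lambda\Delta^{2+\gamma_m}/(\omega C^2)$, as required.

Otherwise, let $q$ be the largest multiple of $\Lambda$ not exceeding $\Delta^{-\gamma_m}$. Then $q\ge\frac12\Delta^{-\gamma_m}$ and $\Delta\le q^{1-2^m}$. It suffices to prove
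$$E\le\frac{\Lambda^2\Delta^2}{\omega q}. \tag{14}$$
Suppose that (14) fails. Define
$$u_r:=\Lambda^rq^{1-2^r}\quad(0\le r\le m),\qquad\theta_r:=\frac{K^r\Delta}{u_{r-1}}\quad(1\le r\le m),$$
and $\theta_{m+1}:=1$. These numbers have the following properties.

1. We have $u_0=1$, and each ratio $u_{r-1}/u_r=q^{2^{r-1}}/\Lambda$ is a positive integer.
2. For $0\le r\le m$, we have $\theta_{r+1}u_r\ge K^{r+1}\Delta$. For $r=m$ this follows from $u_m\ge\Lambda^m\Delta$.
3. For $1\le r\le m$, we have $\Delta q^{2^{r-1}-1}\le1/q\le1/\Lambda$, and hence $\theta_r\le(4K)^{-r}$. In particular, $\sum_{r=1}^m\theta_r\le\frac12$.
4. For $1\le r\le m$, we have $\theta_r\sqrt{u_r}=2^{-r}\Lambda\Delta/\sqrt q$.
5. We have $u_1(B-C)\le2\Lambda\Delta^{\gamma_m}\cdot c_0\Delta^{1-\gamma_m}=\Delta$.

We may assume that $1/u_m$ divides $n^{\mathrm o}$. Indeed, appending a bounded number of unused blocks changes neither the limiting rate nor the exponent.

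We shall choose unions of inner blocks $S_0\supseteq S_1\supseteq\dots\supseteq S_m$ with $|S_r|=u_rN$. Profile $0$ is zero. Profile $r$ arises from profile $r-1$ by a further replacement, with probability $\theta_r$, of each output in $S_r$. By property 3, it has a constant value at most $\frac12$ on $S_r$. By the triangle inequality and property 4, profiles $0,\dots,m$ all satisfy
$$\Big(\frac1N\sum_i\vartheta_i^2\Big)^{1/2}\le\sum_{r=1}^m\theta_r\sqrt{u_r}\le\frac{\Lambda\Delta}{\sqrt q}.$$
Since (14) fails, they are admissible for every choice of the sets.

Put $d_0:=\sqrt{\omega C/2}$ and $d_{m+1}:=0$. For $1\le r\le m$, put $d_r:=d(S_r\mid Y_{S_r},A^{r-1})$, evaluated under profile $r$.

Given $S_r$ with $r<m$, split it into $u_r/u_{r+1}$ equal unions of inner blocks. Apply Lemma 2 under profile $r$ with $\theta=\theta_{r+1}$, and let $S_{r+1}$ be the set $G$ that it provides. For $r\ge1$, the hypothesis on $B$ holds by property 5. The pair $(A,\tilde V_G)$ has the same law as $(A,Y_{S_{r+1}})$ under profile $r+1$. By property 2,
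$$d_r\le\omega^{-1/2}d_{r+1}+15K^{-(r+1)/2}. \tag{15}$$

For $r=m$, apply Lemma 2 under profile $m$ with $t=1$ and $\theta=1$. Since $A^m$ determines $X$, the first term on the right of (9) vanishes. So (15) holds for $r=m$ as well.

Iterating (15) and using $\omega K>4$, we obtain
$$\sqrt{\omega C/2}\le\frac{15}{\sqrt K}\sum_{r=0}^m(\omega K)^{-r/2}\le\frac{30}{\sqrt K}.$$
This contradicts the choice of $K$ and proves (14). ∎

Let $E(R)$ denote the reliability function of $W$ with unrestricted receivers. Random coding gives $E(R)\ge\alpha\Delta^2$. The bound (13) also applies to $E(R)$, because a sufficiently wide interface can carry the whole output. Thus $E_m(R,C)/E(R)$ lies between two constant multiples of
$$\Delta^{\gamma_m}=\exp\Big(-\frac{\ln(1/\Delta)}{2^m-1}\Big),$$
with constants independent of $m$. Solving for $m$ gives the following result.

**Corollary 1.** *For $W$ as in Theorem 1, there is $\eta_0>0$ with the following property. For each fixed $0<\eta\le\eta_0$, the smallest $m$ with $E_m(R,C)\ge\eta E(R)$ is*
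$$\log_2\ln\frac1{C-R}+O(1)\qquad\text{as }R\to C .$$

## VII. Wider Interfaces for the BSC

For $m=1$, Theorem 1 allows the interface rate to exceed $C$ by a small constant. For the BSC, we can allow every rate below that of the raw output.

**Theorem 2.** *For the BSC with crossover probability $0<p<\frac12$ and each fixed $C\le B<\ln2$, we have $E_1(R,B)=\Theta(\Delta^3)$ as $R\to C$.*

*Proof.* The lower bound is Lemma 3. For the upper bound, write the symbols as $\pm1$ and put $\rho:=1-2p$. Let $K$ be a large constant depending on $p$ and $B$. Put $t:=\lfloor1/(K\Delta)\rfloor$ and $\theta:=1/t$. For small $\Delta$, we have $K\Delta\le\theta\le2K\Delta\le\frac12$. We show that an exponent $E>\theta^3/p$ is impossible.

After padding, split all positions into $t$ equal unions of inner blocks, and use the construction of Lemma 2(b). For $i\in G$, put $\mu_i:=\mathbb E[X_i\mid\tilde V_{G\setminus\{i\}}]$. The event $i\in\Gamma$ is independent of $(X,Y_i,\tilde V_{G\setminus\{i\}})$, and on this event $F_i$ determines $\tilde V_G$. Convexity and Pinsker's inequality give
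$$\mathbb E\big[D(\pi_i'\|Q)\mid i\in\Gamma\big]\ge\tfrac12\rho^2\,\mathbb E\mu_i^2 .$$
By (5) and (11), for large $N$ one of the $t$ sets, say $S$, satisfies
$$\frac1{|S|}\sum_{i\in S}\mathbb E\mu_i^2\le\frac{4\Delta}{\theta\rho^2}\le\frac4{K\rho^2}. \tag{16}$$

Now use the profile that equals $\theta$ on $S$ and zero elsewhere. It is admissible, since $|S|=\theta N$ and $\omega=p$. Under this profile, write $V:=Y_S$. Then (16) holds with $\mu_i=\mathbb E[X_i\mid V_{S\setminus\{i\}}]$. From (5), (6) and $|S|\ge KN\Delta$, we obtain
$$\frac{I(V;A|T_1)}{|S|}\le\frac2K,\qquad\frac{H(V|T_1)}{|S|}\ge\ln2-B-\frac2K. \tag{17}$$

Put $\rho':=(1-\theta)\rho\ge\rho/2$ and $\nu_i:=\mathbb E[V_i\mid T_1,V_{<i}]$. Bayes' rule gives
$$\big|\mathbb E[X_i|V]-\rho'V_i\big|=\frac{|\mu_i|(1-\rho'^2)}{1+\rho'\mu_iV_i}\le2|\mu_i| .$$
Since $\nu_i$ is a function of $V$, it follows that
$$\rho'\,\mathbb E[1-\nu_i^2]-4\,\mathbb E|\mu_i|\le\mathbb E[X_i(V_i-\nu_i)]\le\sqrt{2I(V_i;A\mid T_1,V_{<i})}\,.$$
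The second inequality follows by conditioning on $(A,T_1,V_{<i})$ and applying Pinsker's inequality. Averaging over $i$ and using (16) and (17), we get
$$\frac1{|S|}\sum_{i\in S}\mathbb E[1-\nu_i^2]\le\frac{20}{\rho^2\sqrt K}.$$

A $\pm1$ variable with mean $\nu$ has entropy at most $\sqrt{1-\nu^2}$. Hence $H(V|T_1)/|S|\le\sqrt{20}\,\rho^{-1}K^{-1/4}$, which contradicts (17) for large $K$. Therefore $E\le\theta^3/p\le8K^3\Delta^3/p$. ∎

**Corollary 2.** *On this BSC, fix $B<\ln2$ and consider GMD decoding with $R^{\mathrm i}+\ln(z+1)/n^{\mathrm i}\le B$ and $n^{\mathrm o}\to\infty$. Its exponent is $O(\Delta^3)$ for all constituent codes, all thresholds and all outer decoders. This includes the decoders of [3] for every $\ell$.*

With two stages, the conclusion of Theorem 1 does not extend to all $B<\ln2$. One step of Arıkan's trans form [19] shows this.

**Proposition 1.** *For the same BSC and each fixed $B>(1-p(1-p))\ln2$, we have $E_2(R,B)=\Theta(\Delta^2)$ as $R\to C$.*

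*Proof.* The upper bound is (13). Put $\bar p:=2p(1-p)$, and choose $0<\eta<\bar p$ with $(1-\bar p/2+\eta/2)\ln2\le B$. Let $n^{\mathrm i}=n^{\mathrm o}\to\infty$ be even. Encode $A_1$ and $A_2$ into binary words $a$ and $b$ of length $N/2$, and transmit the pairs $(a_i\oplus b_i,b_i)$.

In stage 1, the inner decoders forward the sum of each received pair. This gives a BSC with crossover probability $\bar p$ for $a$. Denote its capacity by $C^-$.

Given $a$, the pairs form a channel for $b$ with capacity $C^+=2C-C^-$. A pair whose sum differs from $a_i$ acts as an erasure. This happens with probability $\bar p$, independently of the input, and the outer decoder knows the erased positions from stage 1.

In stage 2, each inner decoder forwards the second bits of its unerased pairs in a field of $\lfloor(1-\bar p+\eta)n^{\mathrm i}/2\rfloor$ bits. If they do not fit, the outer decoder discards the block. By Hoeffding's inequality, this has probability at most $e^{-\eta^2n^{\mathrm i}}$. The total interface rate is at most $B$.

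Let $E_0^+$ be Gallager's function for one pair, and $E_0^{\mathrm b}$ that for one forwarded block, both with uniform inputs. For $s\le\eta^2$,
$$e^{-E_0^{\mathrm b}(s)}\le e^{-n^{\mathrm i}E_0^+(s)/2}+e^{-\eta^2n^{\mathrm i}}\le2e^{-n^{\mathrm i}E_0^+(s)/2}.$$
Discarding blocks therefore multiplies the random coding bound by at most $2^{n^{\mathrm o}}=e^{o(N)}$. Use random codes of rates $C^--\Delta$ and $C^+-\Delta$, which give overall rate $R$. Applying (12) to both channels, with $s$ proportional to $\Delta$, gives an exponent of order $\Delta^2$. ∎

## VIII. Conclusions

For channels with positive transition probabilities, we determined the order of the best error exponent of $m$-stage decoding when each inner decoder forwards at most $C$ nats per channel use. Within this class, better thresholds, codes and outer decoders can improve on generalized concatenation only by a bounded factor near capacity. The power of $C-R$ is fixed by the number of stages.

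We did not determine the leading constants. For $m\ge2$, we also do not know the interface rate at which the order changes. For the BSC, Proposition 1 shows that it is below one bit.

Finally, our converse uses the fact that the feedback consists of decisions about the message. Extending it to feedback that also depends on the noise, such as iteratively exchanged soft values, remains open.
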